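# Data-dependent Generalization Bounds for the Qini Coefficient under Logged Adaptive Assignment, with an Optimal Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betlei, Diemert and Amini bound the generalization error of the Qini coefficient by a Rademacher complexity, for i.i.d. data in which treatment is independent of the covariates. We allow treatment probabilities to depend arbitrarily on the covariates and on all earlier data. We assume bounded outcomes, i.i.d. individuals, logged assignment rules with values in $[\eta,1-\eta]$, and an unlabeled sample for computing ranks. For every countable class of models, we bound the uniform error of a new unbiased estimator by $O(\log(1/\eta))$ times the ordinary Rademacher complexity of the rules actually used, plus Bernstein terms. In the worst case over classes, designs and sample sizes, no estimator achieves a factor of smaller order. Standard inverse propensity weighting can need a factor of order $1/\eta$.

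**Outline**

1. Problem formulation
2. Current methods
3. Proposed contributions
4. Conclusion

The longer proofs follow as supplementary material.

## 1 Problem formulation

### Data

Individuals $(X_t,Y_t^T,Y_t^C)$, $t=1,\dots,n$, are i.i.d., with potential outcomes in $[0,1]$. The uplift is $u(x)=\mathbb E[Y^T-Y^C\mid X=x]$.

Before individual $t$ arrives, the experimenter chooses measurable assignment rules
$$e_t^T,\ e_t^C=1-e_t^T:\ \mathcal X\to[\eta,1-\eta]$$
as arbitrary measurable functions of the earlier records. An independent coin puts the individual in group $G_t=g$ with probability $e_t^g(X_t)$. The record is $(X_t,G_t,Y_t)$, where $Y_t=Y_t^{G_t}$. The rules are logged, so they can later be evaluated at any $x$.

Let $\kappa\ge1$ be a known constant such that
$$e_s^g(x)\le\kappa\,e_t^g(x)\qquad\text{for all }s,t,g,x.$$
The value $\kappa=1/\eta$ always works. A rule that is constant in time has $\kappa=1$, however imbalanced it is.

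Ranks are computed against i.i.d. covariates $X_1',\dots,X_n'$ that have the law of $X$ and are independent of the experiment. The covariates in the second half of a log of size $2n$ can serve for this purpose.

### Qini coefficient

Let $\mathcal F$ be a countable class of scoring functions, and let $X'$ be an independent copy of $X$. Put
$$h_f(x,x')=\tfrac12\operatorname{sign}\big(f(x)-f(x')\big),\qquad Q(f)=\mathbb E\big[u(X)h_f(X,X')\big].$$
Proposition 1 identifies $Q$ with the population Qini area. We omit the division by the optimal area, which does not depend on $f$.

## 2 Current methods

### Fractional Rademacher bounds [1, 2]

- Betlei, Diemert and Amini write $Q$ through two ranking risks, as Kuusisto et al. [3] did, and apply the inequalities of Ralaivola and Amini [4].
- Their Theorem 1 has a Rademacher term, a variance term and a term of order $1/n$. This is the theorem we extend.
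- **Drawback:** the treatment probability cannot respond to covariates or to earlier data.

### Bounds from a deterministic floor [5, 6]

- Zhan et al. and Bibaut et al. study policy learning from adaptive logs, using Hamming entropy and bracketing entropy respectively.
- **Drawback:** their bounds grow polynomially with the inverse of a floor fixed in advance, even if the realized rules seldom approach it.

### Bounds from realized variance [7, 8]

- These are the closest results to ours. They use the variance generated by the realized rules and need no uniform floor.
- **Differences:** Jin et al. need finite Natarajan dimension, and Girard et al. need control of sequential bracketing entropy. We use an ordinary Rademacher average, impose no such condition, and determine the order of the factor that must multiply it.
- For classes of finite dimension, we do not claim to dominate their bounds.

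### Adaptive weights and decoupling [9–15]

We borrow several ideas.

- Predictable weights that spend a fixed budget appear in Hadad et al. [9]. Weights that depend on the covariates appear in Zhan et al. [10].
- Rerunning realized rules on fresh data gives a decoupled tangent sequence [11], called a shadow dataset in [12]. Lemma 1 is a standard comparison argument of the kind found in [11].
- Smoothed online learning uses the scarcity of surprising rounds [13], and splits time into epochs [14]. Our screening step is in the same spirit.
- Lemma 2 is a martingale counterpart of Vitale's Gaussian inequality for the Wills functional [15].

## 3 Proposed contributions

- **A generalization bound for $Q$** under logged adaptive assignment, with a factor $O(\log 2\kappa)$, and a version computable from the data.
- **Lower bounds** showing that this order is optimal in the worst case, and that inverse propensity weighting does not attain it.

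### Generalization bounds for Q

We first recall the link with ranking, which is known [1, 3, 16]. For binary outcomes, put $\bar y_g=\mathbb EY^g$ and $\lambda_g=\bar y_g(1-\bar y_g)$. Let $R^T(f)$ be the bipartite ranking risk in group $T$, and $R^C(f)$ the risk in group $C$ with labels reverted. Ties count one half.

**Proposition 1.** *$Q(f)$ is the area between the population uplift curve of $f$ and the line of random targeting. For binary outcomes,*
$$Q(f)=\tfrac12(\lambda_T+\lambda_C)-\lambda_TR^T(f)-\lambda_CR^C(f).$$

*Proof.* Let $U$ be the quantile of $f(X)$, with ties broken at random. The curve is $p\mapsto\mathbb E[u(X)\mathbb 1_{U>1-p}]$, so the area is $\mathbb E[u(X)(U-\frac12)]$. This equals $Q(f)$ because $\mathbb E[U-\frac12\mid X]=\mathbb E[h_f(X,X')\mid X]$.

For independent pairs $(X,Y),(X',Y')$ from one group, antisymmetry gives $\mathbb E[Yh_f]=\mathbb E[Y(1-Y')h_f]$. This equals $\lambda_T(\frac12-R^T)$ in group $T$ and $-\lambda_C(\frac12-R^C)$ in group $C$. ∎

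**Replay complexity.** For a rule $e$, define the random vector
$$\zeta^g(e)=\Big(\frac{B\,Y^g\,h_f(X,X')}{e(X)}\Big)_{f\in\mathcal F},$$
where $(X,Y^g,X')$ is a fresh draw and, given this draw, $B$ is Bernoulli$(e(X))$. Write $\|\cdot\|$ for the supremum norm over $\mathcal F$, and $\varepsilon_t$ for independent random signs. With the realized rules frozen, and with independent draws for different $t$, set
$$\mathcal R_g=\frac1n\mathbb E\Big\|\sum_{t=1}^n\varepsilon_t\zeta_t^g(e_t^g)\Big\|,\qquad v_g(f)=\frac1n\sum_{t=1}^n\mathbb E\big[\zeta^g(e_t^g)(f)^2\big].$$
Put $\mathcal R=\mathcal R_T+\mathcal R_C$, $v=v_T+v_C$ and $\mathcal F_r=\{f\in\mathcal F:v(f)\le r\}$.

Thus $\mathcal R$ is the Rademacher complexity we would have had if the realized rules had been fixed beforehand. It is random only through those rules.

**The screened estimator.** Let $L=\lceil\log_2(2\kappa)\rceil$. We assume that $m=n/(4L)$ is a positive integer, which costs fewer than $4L$ records. Divide time into consecutive epochs $I_1,\dots,I_{4L}$ of length $m$. For each group $g$ and each $x$:

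1. For $j\ge2$, let $\varphi_j^g(x)$ be the $m$-th smallest of the values $e_s^g(x)$, $s\le(j-1)m$.
2. Call a time $t\in I_j$, $j\ge2$, *admissible* if $e_t^g(x)\ge\varphi_j^g(x)/2$.
3. Put $a_t^g(x)=2/n$ at the first $n/2$ admissible times, and $a_t^g(x)=0$ at all other times.

A small probability at $x$ is therefore used only after probabilities about as small have already occurred $m$ times at $x$. Define
$$\hat Q=\hat Q_T-\hat Q_C,\qquad \hat Q_g(f)=\sum_{t:\,G_t=g}\frac{a_t^g(X_t)\,Y_t}{e_t^g(X_t)}\cdot\frac1n\sum_{s=1}^nh_f(X_t,X_s').$$
Replacing every $a_t^g$ by $1/n$ gives the usual inverse propensity estimator $\hat Q^{\rm IPW}$.

**Proposition 2.** *The function $a_t^g$ is determined by the records before time $t$, and $\sum_ta_t^g(x)=1$ for every $x$. Consequently $\mathbb E\hat Q(f)=Q(f)$.*

*Proof.* The first claim holds by construction. Fix $g$ and $x$. Let $t_1<t_2<\cdots$ be the inadmissible times after $I_1$, and let $\varphi(t)$ be the value of $\varphi_j^g(x)$ in force at time $t$. This value is nonincreasing in $t$.

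At least $m$ of the times $t_i,\dots,t_{i+2m-1}$ precede the epoch of $t_{i+2m}$. Each has assignment probability below $\varphi(t_i)/2$. Hence $\varphi(t_{i+2m})<\varphi(t_i)/2$.

If $t_{1+2m(L-1)}$ existed, its assignment probability would be below $2^{-L}\varphi(t_1)\le\varphi(t_1)/(2\kappa)$. This is impossible, because $\varphi(t_1)$ is one of the values $e_s^g(x)$. So at most $m+2m(L-1)\le n/2$ times are not admissible, and the weights sum to one.

The conditional means of the terms of $\hat Q_g(f)$, given the earlier records, therefore sum to $Q_g(f):=\mathbb E[Y^gh_f(X,X')]$. Finally, $Q=Q_T-Q_C$. ∎

**Theorem 1.** *In the setting of Section 1, with $4L$ dividing $n$, fix $r>0$ and $0<\delta<1$. With probability at least $1-\delta$, every $f\in\mathcal F_r$ satisfies*
$$|Q(f)-\hat Q(f)|\le220\,\lceil\log_2(2\kappa)\rceil\,(\mathcal R_T+\mathcal R_C)+8\sqrt{\frac{r\log(4/\delta)}n}+\frac{48\log(4/\delta)}{n\eta}.$$

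**The fixed design.** Suppose that the probabilities $p_g$ are constant, the outcomes are binary, $\mathbb P(Y^g=1\mid X)\le\frac12$ and $np_g\bar y_g\ge1$. Let $k_g=\lceil np_g\bar y_g\rceil$ be the rounded expected number of positives in group $g$. Let $\mathcal R_g^{\pm}$ be the normalized Rademacher average of $\{h_f\}$ on $k_g$ independent positive–negative pairs. Section B shows that Theorem 1 then gives, for all $f$, a bound of order
$$\sum_g\lambda_g\Big(\mathcal R_g^\pm+\sqrt{\frac{\log(4/\delta)}{k_g}}+\frac{\log(4/\delta)}{k_g}\Big).\tag{1}$$
These are the three terms of [1], with its variance parameter taken to be of constant order. We claim no gain in that setting. The gain is that the bound now covers adaptive designs.

**Application: model selection.** The penalty can be computed from the log. For $j\ge2$, define
$$\hat{\mathcal R}_{g,j}=\frac1n\,\mathbb E_{\varepsilon,B}\sup_{f\in\mathcal F}\Big|\sum_{t\in I_j}\frac{\varepsilon_tB_t\,h_f(X_t,X_t')}{\varphi_j^g(X_t)}\Big|,$$
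where the $B_t$ are independent Bernoulli$(\varphi_j^g(X_t))$ variables. Put
$$\hat{\mathcal R}=\sum_{g}\sum_{j\ge2}\hat{\mathcal R}_{g,j},\qquad \hat v=\frac1{4n}\sum_{t,g}\frac1{e_t^g(X_t)}.$$
Let $\mathcal R^\circ$ be the replay complexity with all outcomes in the replay replaced by one.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\ell=\log\big(9\lceil\log_2(1/\eta)\rceil/\delta\big)$. With probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}|Q(f)-\hat Q(f)|\le32\hat{\mathcal R}+16\sqrt{\frac{\hat v\ell}n}+\frac{70\ell}{n\eta}\qquad\text{and}\qquad\hat{\mathcal R}\le24L\mathcal R^\circ+\frac\ell n.$$

A model can thus be fitted and certified on the same adaptive log. Unlike Theorem 1, this penalty does not shrink when positive outcomes are rare.

### Optimality of the bound

**Theorem 2.** *There is a universal $c>0$ with the following property. For every $\eta\le1/50$ there is $\rho>0$ such that, for arbitrarily large $n$, some finite class, covariate law and design with values in $[\eta,1-\eta]$ satisfy the following. For every estimator $\tilde Q$, possibly randomized, there is a law of binary outcomes under which, with probability at least $0.9$,*
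$$\mathcal R\le\rho\qquad\text{and}\qquad\max_f|\tilde Q(f)-Q(f)|\ge c\,\rho\log(1/\eta).$$

The number $\rho$ does not depend on $n$. With $r=1/(2\eta)$ we have $\mathcal F_r=\mathcal F$, and the last two terms of Theorem 1 tend to zero. They cannot absorb the lower bound, so the factor in Theorem 1 has the optimal order at $\kappa=1/\eta$.

Some change to the usual estimator is also necessary.

**Theorem 3.** *For every $\eta\le1/50$ there is $\rho>0$ such that, for arbitrarily large $n$, some finite class, population with binary outcomes and design with values in $[\eta,1-\eta]$ satisfy $\mathcal R\le\rho$ surely, while with probability at least $0.9$,*
$$\max_f\big(\hat Q^{\rm IPW}(f)-Q(f)\big)\ge\frac{\rho}{16\eta}.$$

Both are worst-case statements. In the constructions, the class grows with $n$, and $n$ is at least exponential in a power of $1/\eta$.

### Q maximization

- The weights do not depend on $f$. Once they are computed, maximizing $\hat Q$ is a weighted pairwise ranking problem.
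- On the event of Theorem 1, a maximizer of $\hat Q$ over $\mathcal F_r$ falls short of $\sup_{\mathcal F_r}Q$ by at most twice the bound.
- The proofs of Theorem 1 and Corollary 1 use no property of the kernel except $|h_f|\le\frac12$. They also apply to bounded surrogates and to policy learning, with $Q$ and the complexities defined from the new kernel.

## 4 Conclusion

- Under the assumptions of Section 1, screening gives a Rademacher bound for the Qini coefficient for every adaptive design.
- The worst-case cost of adaptivity, relative to the replay complexity, is of order $\log(1/\eta)$. For inverse propensity weighting it is at least of order $1/\eta$.
- Future work: reducing the constants, finding the optimal factor when $n$ is polynomial in $1/\eta$, and obtaining a computable penalty that benefits from rare outcomes.

## Supplementary material

### A Three lemmas

In this section $\mathcal F$ is finite and all random vectors are bounded. We write $\mathbb E_t$ for conditional expectation at time $t$ of a filtration that starts from the trivial $\sigma$-field.

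Let $\mathcal K$ be the set of even convex functions $\Psi:\mathbb R^{\mathcal F}\to[0,\infty)$ with $\Psi(0)=0$. By convexity,
$$2\Psi(z)\le\Psi(2z),\qquad p\mapsto p\,\Psi(z/p)\ \text{ is nonincreasing on }(0,\infty).\tag{2}$$
An adapted sequence $\xi_1,\dots,\xi_m$ is *dominated* by independent vectors $\zeta_1,\dots,\zeta_m$ if almost surely
$$\mathbb E_{t-1}\Psi(\xi_t)\le\mathbb E\Psi(\zeta_t)\qquad\text{for all }t\text{ and all }\Psi\in\mathcal K.$$
Put $R_\zeta=\mathbb E\|\sum_t\varepsilon_t\zeta_t\|$.

**Lemma 1.** *Under domination, $\mathbb E\|\sum_t(\xi_t-\mathbb E_{t-1}\xi_t)\|\le2R_\zeta$. If the $\xi_t$ are independent, then also $\mathbb E\|\sum_t\varepsilon_t\xi_t\|\le R_\zeta$.*

*Proof.* For convex $\Phi$, the function $\Psi(z)=\frac12\Phi(z)+\frac12\Phi(-z)-\Phi(0)$ belongs to $\mathcal K$. With $\xi_t'$ a conditionally independent copy of $\xi_t$,
$$\mathbb E_{t-1}\Phi(\xi_t-\mathbb E_{t-1}\xi_t)\le\mathbb E_{t-1}\Phi(\xi_t-\xi_t')\le\Phi(0)+\mathbb E_{t-1}\Psi(2\xi_t)\le\mathbb E\Phi(2\varepsilon_t\zeta_t).$$
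Replace the summands one by one, from last to first. At step $t$, use $\Phi(z)=\mathbb E\|s+z+2\sum_{i>t}\varepsilon_i\zeta_i\|$, where $s$ is the frozen sum of the earlier terms. This proves the first claim. The second follows in the same way from $\mathbb E\Phi(\varepsilon_t\xi_t)\le\mathbb E\Phi(\varepsilon_t\zeta_t)$. ∎

**Lemma 2.** *Assume domination, $\|\xi_t\|\le b$ and $0<\theta\le1/(24b)$. Let*
$$W=\max_f\sum_t\Big[\theta\big(\xi_t(f)-\mathbb E_{t-1}\xi_t(f)\big)-2\theta^2\,\mathbb E_{t-1}\xi_t(f)^2\Big].$$
*Then $\log\mathbb Ee^W\le4\theta R_\zeta$.*

*Proof.* Let $\tilde{\mathbb P}$ have density $e^W/\mathbb Ee^W$. Put
$$l_t=\frac{\mathbb E_te^W}{\mathbb E_{t-1}e^W},\qquad k_t=\mathbb E_{t-1}[l_t\log l_t],\qquad k=\tilde{\mathbb E}\sum_tk_t.$$
For $Z$ measurable at time $t$, we have $\tilde{\mathbb E}_{t-1}Z=\mathbb E_{t-1}[l_tZ]$. Since $\prod_tl_t$ is the density, $\log\mathbb Ee^W=\tilde{\mathbb E}W-k$.

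Apply the entropy inequality $\tilde{\mathbb E}_{t-1}Z\le k_t+\log\mathbb E_{t-1}e^Z$ to $Z=2\theta\xi_t(f)$. As $e^z\le1+z+z^2$ for $|z|\le1$, every $f$ satisfies
$$\theta(\tilde{\mathbb E}_{t-1}-\mathbb E_{t-1})\xi_t(f)\le\tfrac12k_t+2\theta^2\mathbb E_{t-1}\xi_t(f)^2.$$
Therefore
$$W\le\theta\Big\|\sum_t(\xi_t-\tilde{\mathbb E}_{t-1}\xi_t)\Big\|+\frac12\sum_tk_t.$$

Split $\xi_t$ according to whether $l_t\le2$. By (2),
$$\tilde{\mathbb E}_{t-1}\Psi(\xi_t\mathbb 1_{l_t\le2})\le2\,\mathbb E_{t-1}\Psi(\xi_t)\le\mathbb E\Psi(2\zeta_t).$$
Lemma 1, applied under $\tilde{\mathbb P}$, bounds the mean norm of the centered sum of these parts by $4R_\zeta$.

The function $l\log l-l+1$ is nonnegative, and is at least $l/6$ for $l\ge2$. Hence $\tilde{\mathbb P}_{t-1}(l_t>2)\le6k_t$. The centered sum of the remaining parts thus has mean norm at most $12bk$ under $\tilde{\mathbb P}$. Altogether,
$$\tilde{\mathbb E}W\le4\theta R_\zeta+(12\theta b+\tfrac12)k\le4\theta R_\zeta+k.\qquad∎$$

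For $j\ge2$, freeze $\varphi_j^g$ and define
$$\mathcal R_{g,j}=\frac1n\mathbb E\Big\|\sum_{i=1}^m\varepsilon_i\zeta_i^g(\varphi_j^g)\Big\|.$$
This quantity is determined before epoch $j$ starts. The next lemma compares it with the final replay complexity.

**Lemma 3.** *For every realization of the rules, $\mathcal R_{g,j}\le3.4\,\mathcal R_g$.*

*Proof.* Drop $g$, and write $\varphi=\varphi_j$ and $H=(Yh_f(X,X'))_f$. Let $J(x)$ consist of the $m$ times before $I_j$ with the smallest values $e_t(x)$, with ties broken by time. Then $e_t(x)\le\varphi(x)$ for $t\in J(x)$.

Let $z_1,z_2,\dots$ be independent copies of $\zeta(\varphi)$, with underlying covariates $x_1,x_2,\dots$. Put $\alpha(k)=\mathbb E\|\sum_{i\le k}\varepsilon_iz_i\|$. By Jensen's inequality, $\alpha(k)$ is nondecreasing. By averaging leave-one-out sums, $\alpha(k)/k$ is nonincreasing.

Take $N\sim\text{Poisson}(m)$ of these points. Give point $i$ a label uniform on $J(x_i)$, independently of the others. Set $\xi_t=z_i$ if $i$ is the only point with label $t$, and $\xi_t=0$ if there is no such point.

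The points with different labels form independent Poisson processes. The process with label $t$ has intensity $\mathbb 1_{t\in J(x)}$ relative to the law of one point. So the $\xi_t$ are independent, and by (2),
$$\mathbb E\Psi(\xi_t)\le\mathbb E\big[\mathbb 1_{t\in J(X)}\,\varphi(X)\Psi(H/\varphi(X))\big]\le\mathbb E\big[e_t(X)\Psi(H/e_t(X))\big]=\mathbb E\Psi(\zeta(e_t)).$$
Lemma 1 gives $\mathbb E\|\sum_t\varepsilon_t\xi_t\|\le n\mathcal R_g$.

The same sum has the law of $\sum_{i\le N}\varepsilon_iz_i\mathbb 1\{\text{the label of }i\text{ is unshared}\}$. Given the points, each label is unshared with probability at least $(1-1/m)^{N-1}$. Jensen's inequality over the labels and the contraction principle give
$$n\mathcal R_g\ge\alpha(m)\sum_{k\ge1}\mathbb P(N=k)\Big(1-\frac1m\Big)^{k-1}\min\Big(\frac km,1\Big)=\frac{\alpha(m)}e\,\mathbb E\frac m{\max(m,N'+1)},$$
where $N'\sim\text{Poisson}(m-1)$. Now $\mathbb E\max(m,N'+1)\le m+\frac12\sqrt{m-1}\le5m/4$. By Jensen's inequality, $n\mathcal R_{g,j}=\alpha(m)\le(5e/4)\,n\mathcal R_g$, and $5e/4<3.4$. ∎

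### B Proofs of the upper bounds

**Proof of Theorem 1.** Assume first that $\mathcal F$ is finite. Fix a group $g$ and a cyclic shift $k$. With the indices of $X'$ read modulo $n$, put
$$\xi_t(f)=\frac{a_t^g(X_t)\,\mathbb 1_{G_t=g}\,Y_t\,h_f(X_t,X'_{t+k})}{e_t^g(X_t)}.$$
Use the filtration that reveals record $t$ and $X'_{t+k}$ at time $t$. By Proposition 2 and the definitions,
$$\sum_t\mathbb E_{t-1}\xi_t(f)=Q_g(f),\qquad\sum_t\mathbb E_{t-1}\xi_t(f)^2\le\frac{4v_g(f)}n,\qquad\|\xi_t\|\le\frac1{n\eta}.$$

The terms in $I_1$ vanish. For $t\in I_j$ with $j\ge2$, we have $e_t^g\ge\varphi_j^g/2$ wherever $a_t^g\neq0$. With $H$ as in Lemma 3, (2) gives
$$\mathbb E_{t-1}\Psi(\xi_t)\le\mathbb E\Big[\frac{\varphi_j^g(X)}2\,\Psi\Big(\frac{4H}{n\varphi_j^g(X)}\Big)\Big]\le\mathbb E\Psi\Big(\frac4n\zeta^g(\varphi_j^g)\Big).$$
Conditionally on the earlier epochs, Lemma 2 therefore applies to epoch $j$, for both $\xi$ and $-\xi$, with $R_\zeta=4\mathcal R_{g,j}$.

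A maximum of sums is at most the sum of the maxima, and $\mathcal R_{g,j}$ is determined before $I_j$. Conditioning successively on the epochs gives, for $0<\theta\le n\eta/24$,
$$\mathbb E\exp\Big(\max_f\Big[\pm\theta\Big(\sum_t\xi_t(f)-Q_g(f)\Big)-\frac{8\theta^2v_g(f)}n\Big]-16\theta\sum_{j\ge2}\mathcal R_{g,j}\Big)\le1.$$
The average of $\sum_t\xi_t$ over the $n$ shifts is $\hat Q_g$, and no other term depends on the shift. By convexity, the inequality also holds with $\hat Q_g$ in place of $\sum_t\xi_t$.

Apply Markov's inequality for both groups and both signs. With probability at least $1-4e^{-\ell}$, every $f\in\mathcal F_r$ satisfies
$$|\hat Q(f)-Q(f)|\le16\sum_{g,j}\mathcal R_{g,j}+\frac{8\theta r}n+\frac{2\ell}\theta.$$
The choice $\theta=\min\{\frac12\sqrt{n\ell/r},\,n\eta/24\}$ yields
$$|\hat Q(f)-Q(f)|\le16\sum_{g,j}\mathcal R_{g,j}+8\sqrt{\frac{r\ell}n}+\frac{48\ell}{n\eta}.\tag{3}$$

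For countable $\mathcal F$, apply (3) to increasing finite subclasses, keeping the complexities of the whole class on the right. The failure events increase, so (3) persists. Lemma 3 extends by monotone convergence. Finally, $16\cdot4L\cdot3.4\le220L$, and we take $\ell=\log(4/\delta)$. ∎

**Proof of (1).** Here $L=1$ and $\eta=\min_gp_g$. The replay of group $g$ has $N\sim\text{Binomial}(n,p_g\bar y_g)$ terms with $BY^g=1$. Each pairs a positive covariate with a generic one. Let $\alpha(k)$ be the unnormalized Rademacher average of $\{h_f\}$ on $k$ such pairs.

As in Lemma 3, $\alpha(N)\le(1+N/k_g)\alpha(k_g)$. The law of $X$ is at most twice its law given $Y^g=0$, so (2) and Lemma 1 give $\alpha(k_g)\le2k_g\mathcal R_g^\pm$. Since $k_g\le2np_g\bar y_g$ and $\bar y_g\le2\lambda_g$,
$$\mathcal R_g\le\frac{4k_g\mathcal R_g^\pm}{np_g}\le16\lambda_g\mathcal R_g^\pm,\qquad\frac{v_g(f)}n\le\frac{\bar y_g}{4np_g}\le\frac{2\lambda_g^2}{k_g},\qquad\frac1{np_g}\le\frac{4\lambda_g}{k_g}.$$
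Take $r=2n\sum_g\lambda_g^2/k_g$ in Theorem 1. ∎

**Proof of Corollary 1.** We use the self-bounding inequality [17, Theorem 6.12]. Let $Z\ge0$ be a function of independent variables. Suppose that $Z^{(i)}$ does not depend on the $i$-th variable, that $0\le Z-Z^{(i)}\le1$, and that $\sum_i(Z-Z^{(i)})\le Z$. Then
$$\mathbb Ee^{sZ}\le\exp\big((e^s-1)\mathbb EZ\big)\qquad\text{for all real }s.\tag{4}$$

Given the earlier epochs, the pairs $(X_t,X_t')$, $t\in I_j$, are i.i.d. Take $Z=2n\hat{\mathcal R}_{g,j}$, and obtain $Z^{(i)}$ by deleting term $i$. Jensen's inequality gives $Z^{(i)}\le Z$. The triangle inequality and $\mathbb E_B[B_i/\varphi_j^g(X_i)]=1$ give $Z-Z^{(i)}\le1$. The last condition holds because the leave-one-out sums add up to $m-1$ times the full sum.

The conditional mean of $\hat{\mathcal R}_{g,j}$ is $\mathcal R^\circ_{g,j}$, the version of $\mathcal R_{g,j}$ with outcomes equal to one. Contraction gives $\mathcal R_{g,j}\le\mathcal R^\circ_{g,j}$. Apply (4) with $s=\pm1$, successively over the epochs of each group. Outside an event of probability $4e^{-\ell}$,
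$$\sum_{g,j}\mathcal R_{g,j}\le2\hat{\mathcal R}+\frac{2\ell}n,\qquad\hat{\mathcal R}\le(e-1)\sum_{g,j}\mathcal R^\circ_{g,j}+\frac\ell n\le24L\mathcal R^\circ+\frac\ell n.$$
The last step is Lemma 3.

The variables $\frac\eta2\sum_g1/e_t^g(X_t)$ lie in $[0,1]$, so they also satisfy (4) conditionally. Taking $s=-1$ gives $\sup_fv(f)\le2\hat v+\ell/(n\eta)$ outside an event of probability $e^{-\ell}$.

Finally, $1\le\hat v\le1/(2\eta)$. Apply (3) with $r=2^{i+1}+\ell/(n\eta)$ for each integer $0\le i<\lceil\log_2(1/\eta)\rceil$, and use an $i$ with $\hat v\le2^i\le2\hat v$. The terms in $\ell/n$ have total coefficient $32+8/\sqrt\eta+48/\eta\le70/\eta$. The failure probabilities sum to at most $\delta$. ∎

### C Proofs of the lower bounds

Both constructions use finitely many covariate values, called *cells*, of total mass $\beta$, and one further value of mass $1-\beta$. We take $Y^C=0$ everywhere and $Y^T=0$ outside the cells. Each $f$ is the indicator of a set of cells, so
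$$h_f(x,x')=\tfrac12\big(f(x)-f(x')\big),\qquad Q(f)=\tfrac12\big(\mathbb E[uf]-\mathbb Eu\,\mathbb Ef\big).$$

Write $\mathbb E^*$ for expectation over the replay, with the rules frozen. Let $X_t^*$ be its covariates and $w_t^*=B_tY_t^{*T}/e_t^T(X_t^*)$ its weights. We have $\mathbb E^*w_t^*\le\beta$, and the independent partner lies in a cell with probability $\beta$. Hence
$$\mathcal R\le\frac1{2n}\mathbb E^*\max_f\Big|\sum_t\varepsilon_tw_t^*f(X_t^*)\Big|+\frac{\beta^2}2.\tag{5}$$

**Proof of Theorem 2.**

*Construction.* Let $K=\lfloor\log_4(1/\eta)\rfloor+1$. For $1\le i\le K$, set
$$s_i=2^{K-i},\quad A=Ks_1,\quad p_i=\frac{s_i}A,\quad N=KA,\quad S=\sum_is_i,\quad M=\lceil100e^S\rceil.$$
Then $\eta\le4^{1-K}\le p_i\le\frac12$.

Let $n$ be a large multiple of $K(MN)^2$. There are $D=nA/(MN)^2$ blocks of $M$ cells, and each cell has mass $N/n$. Thus
$$\beta=\frac1{KM},\qquad\frac{DA}n=\beta^2,\qquad\frac{DN}n=K\beta^2.$$
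The class consists of the indicators of sets with at most one cell in each block. On cell $x$, the treated outcome is a fixed number $y_x\in\{0,1\}$.

Divide time into $K$ equal rounds. In round $i$, a cell has treatment probability $p_i$ if none of its individuals was treated in an earlier round. Every other treatment probability is $\frac12$. The design does not depend on $y$.

*The replay complexity is small.* The *level* of a cell is the last round at whose start it has had no treated individual. An untreated cell has on average $Ap_i=s_i$ treated arrivals in round $i$. So the expected number of cells of level $i$ in a block is at most
$$M\exp\Big(-\sum_{l<i}s_l\Big)\le101\,e^{2s_i}.$$

For a cell $x$ of level $i$, let $Z_x=\sum_t\varepsilon_tw_t^*\mathbb 1_{X_t^*=x}$. Its terms are independent, centered and bounded by $A/s_i$. Its variance is at most
$$\sum_{l\le i}\frac{A}{p_l}+2N=A^2\Big(\sum_{l\le i}\frac1{s_l}+\frac2{s_1}\Big)\le\frac{4A^2}{s_i}.$$
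Using $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb E^*\exp(\pm s_iZ_x/A)\le e^{4s_i}$. Since $z_+\le e^{s_iz}$, it follows that $\mathbb E^*(|Z_x|/A-11)_+\le2e^{-7s_i}$. In each block, therefore,
$$\mathbb E\,\mathbb E^*\max_x|Z_x|\le A\Big(11+202\sum_ie^{-5s_i}\Big)\le13A.$$
By (5), $\mathbb E\mathcal R\le7\beta^2$. With $\rho=140\beta^2$, we obtain $\mathbb P(\mathcal R>\rho)\le0.05$ for every $y$.

*Many cells stay hidden.* Call a cell *hidden* if none of its individuals is ever treated. This has probability
$$q=\prod_i(1-Np_i/n)^{n/K}\longrightarrow e^{-S}.$$
So $Mq\ge50$ for large $n$. Two given cells are both hidden with probability $\prod_i(1-2Np_i/n)^{n/K}\le q^2$. By Chebyshev's inequality, a block has no hidden cell with probability at most $1/50$. By Markov's inequality, with probability at least $0.96$ there is a set $\mathcal C$ of $d=\lceil D/2\rceil$ hidden cells in distinct blocks.

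*No estimator is accurate.* Draw $y$ uniformly, and choose $\mathcal C$ as a function of the log. Condition on the log, the reference sample, the estimator's randomness and the values of $y$ outside $\mathcal C$. The estimate is then fixed, while $y$ remains uniform on $\mathcal C$.

Suppose that $y$ and $y'$ differ on $k$ cells of $\mathcal C$ and agree elsewhere. After swapping them if needed, $y>y'$ on at least $k/2$ cells. The indicator $f$ of those cells satisfies
$$Q_y(f)-Q_{y'}(f)\ge\tfrac12(1-\beta)\,\mathbb Ef\ge\frac{kN}{5n}.$$
If the estimate has uniform error below $DN/(80n)$ for both $y$ and $y'$, then $k<D/8\le d/4$. The vectors for which it is this accurate therefore lie in a Hamming ball of radius $d/4$. By Hoeffding's inequality, that ball has probability at most $e^{-d/8}$.

For large $n$, with probability at least $0.91-e^{-d/8}\ge0.9$, we have both $\mathcal R\le\rho$ and an error of at least
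$$\frac{K\beta^2}{80}=\frac{K\rho}{11200}.$$
This holds on average over $y$, and hence for some fixed $y$. Since $K\ge\log_4(1/\eta)$, the theorem follows. ∎

**Proof of Theorem 3.**

*Construction.* Put $K=\lfloor1/\eta\rfloor\ge50$, $M=(2K^3)^{K+1}$ and $N=2K^2/M\le1$. Let $\nu$ be the number of non-root nodes of a complete $M$-ary tree of depth $K$. Let $n$ be a large multiple of the integer $(\nu N)^2$, and take $D=n/(\nu N)^2$ such trees.

The non-root nodes are the cells. Each has mass $N/n$ and treated outcome one, and $\beta^2=D/n$. A model is the indicator of a union of root-to-leaf paths, one in each tree.

Each tree has a pointer that starts at its root. The children of the pointer have treatment probability $1/K$, and every other treatment probability is $\frac12$. When an individual in one of these children is treated, the pointer moves to that child.

*The replay complexity is small.* If $Z$ is a sum of independent Bernoulli variables and has mean $\mu$, then
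$$\mathbb E(Z-k)_+\le\mathbb E\binom Z{k+1}\le\mu^{k+1}.$$

Fix the realized rules and one tree. At any time, at most one cell of a given path has probability $1/K$. So the number of replay terms of weight $K$ on the path has mean at most $N/K=2K/M$. This count is determined by the deepest cell of the path that ever has probability $1/K$, and there are at most $KM$ such cells. Its maximum over paths has mean at most $1+KM(2K/M)^2\le2$.

The total number of replay arrivals on a path has mean $KN$. Its maximum over paths has mean at most $K+M^K(KN)^{K+1}=K+1$.

All other weights are at most two. The largest total weight of a path thus has mean at most $2K+2(K+1)\le5K$. By (5), $\mathcal R\le\rho:=3K\beta^2$.

*The estimator overfits.* Until it reaches a leaf, a pointer moves with probability $2K/n$ at each step. By Chebyshev's inequality, it fails to reach a leaf with probability at most $2/K\le0.04$. So with probability at least $0.92$, at least half of the pointers reach a leaf.

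Let $f$ follow the pointers, with unfinished paths extended arbitrarily. Put $w_t=\mathbb 1_{G_t=T}Y_t/e_t^T(X_t)$. Each finished path carries weight at least $K^2$, and
$$\hat Q^{\rm IPW}(f)=\frac1{2n}\sum_tw_tf(X_t)-\frac12\Big(\frac1n\sum_tw_t\Big)\Big(\frac1n\sum_sf(X_s')\Big).$$
The $w_t$ are bounded and have conditional mean $\beta$, so their average tends to $\beta$ in probability. So does the share of reference points that lie in cells. The subtracted term is therefore at most $\beta^2$ with probability tending to one.

Also $Q(f)\le DKN/(2n)\le K\beta^2/2$. For large $n$, with probability at least $0.9$,
$$\hat Q^{\rm IPW}(f)-Q(f)\ge\Big(\frac{K^2}4-1-\frac K2\Big)\beta^2\ge\frac{K\rho}{15}\ge\frac\rho{16\eta}.\qquad∎$$

## References

[1] Betlei, Diemert and Amini, Data-dependent generalization bounds for the Qini coefficient and its maximization for uplift prediction, 2019.

[2] Betlei, Diemert and Amini, Treatment targeting by AUUC maximization with generalization guarantees, arXiv:2012.09897.

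[3] Kuusisto et al., Support vector machines for differential prediction, 2014.

[4] Ralaivola and Amini, Entropy-based concentration inequalities for dependent variables, 2015.

[5] Zhan, Ren, Athey and Zhou, Policy learning with adaptively collected data, arXiv:2105.02344.

[6] Bibaut, Chambaz, Dimakopoulou, Kallus and van der Laan, Risk minimization from adaptively collected data: guarantees for supervised and policy learning, arXiv:2106.01723.

[7] Jin, Ren, Yang and Wang, Policy learning "without" overlap: pessimism and generalized empirical Bernstein's inequality, arXiv:2212.09900.

[8] Girard, Bibaut, Vie, Gretton, Kallus and Zenati, Fast best-in-class regret for contextual bandits, arXiv:2510.15483.

[9] Hadad, Hirshberg, Zhan, Wager and Athey, Confidence intervals for policy evaluation in adaptive experiments, arXiv:1911.02768.

[10] Zhan, Hadad, Hirshberg and Athey, Off-policy evaluation via adaptive weighting with data from contextual bandits, arXiv:2106.02029.

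[11] Kwapień and Woyczyński, *Random Series and Stochastic Integrals: Single and Multiple*, 1992.

[12] Madhow et al., Offline policy evaluation for reinforcement learning with adaptively collected data, arXiv:2306.14063.

[13] Block, Rakhlin and Shetty, On the performance of empirical risk minimization with smoothed data, arXiv:2402.14987.

[14] Blanchard, Agnostic smoothed online learning without knowledge of the base measure, arXiv:2410.05124.

[15] Vitale, The Wills functional and Gaussian processes, *Annals of Probability*, 1996.

[16] Yadlowsky, Fleming, Shah, Brunskill and Wager, Evaluating treatment prioritization rules via rank-weighted average treatment effects, arXiv:2111.07966.

[17] Boucheron, Lugosi and Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, 2013.
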